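# IMAGINED-REWARD THOMPSON SAMPLING: REGRET BOUNDS VIA ONE EXPONENTIAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagined Reward Thompson Sampling (IRTS) imitates Thompson sampling by generating $\tau$ synthetic outcomes per arm from a predictive model. Anonymous (2027) introduced two variants, IRTS-A and IRTS-C, and proved three Bayesian regret bounds by comparing regret with information gain in each round. We give one short proof of all three bounds, with the same assumptions and constants. The proof studies a single importance-weighted sum of prediction errors, indexed by a candidate environment. At any fixed environment, the exponential of this sum has mean at most one. At the true environment, the mean of the sum controls the cost of learning. Jensen's inequality connects these two facts, and Hoeffding's lemma is the only other inequality we import.

## 1 Introduction

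Thompson sampling (TS) draws an environment from the posterior and plays its best arm (Thompson, 1933). An autoregressive model supplies predictions but may have no accessible posterior. IRTS (Anonymous, 2027) therefore draws a finite block of imagined outcomes and plays the arm that looks best in light of that block. The main results of that paper, Theorems 3.3–3.5, bound its regret by an approximation term plus a TS-type term.

Their proofs follow Russo & Van Roy (2016). They construct an auxiliary arm, bound the regret against it in each round by a conditional mutual information, and add up the information gains. This raises a question:

*Can the three bounds be obtained together, without measuring information round by round?*

They can, because the learning cost is the selection bias of one sum along the trajectory. This note contributes:

1. A common proof of Theorems 3.3–3.5 of Anonymous (2027) at full strength. It needs no auxiliary arm, conditional mutual information, information chain rule, Pinsker inequality or data-processing inequality.
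2. Within it, a proof of the IRTS-A bound that uses no information theory. In the other two bounds, mutual information enters once, through its definition.

The algorithms and theorems are due to Anonymous (2027). Our contribution is the proof of Lemma 3.2, whose antecedents are credited in Section 4.

## 2 Background

**Bayesian and contextual bandits.** There are $K\ge2$ arms and an unknown environment $\theta^\star\sim\pi$. In round $t$, the learner sees a context $X_t$, drawn from a fixed distribution independently of $\theta^\star$ and the past, and picks $A_t\in[K]$. A fresh outcome vector $Y_t\sim p_Y(\cdot\mid X_t,\theta^\star)$ is drawn; its coordinates may be dependent. The learner observes $Y_{t,A_t}$ and earns $R_t=R(Y_{t,A_t})$, where $R$ is a known map into $[0,1]$. A multi-armed bandit (MAB) is the case of a constant context. All spaces are standard Borel, and logarithms are natural.

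Write $\mathcal H_t=(X_s,A_s,Y_{s,A_s})_{s<t}$ for the history, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t,X_t]$, and $\pi_t$ for the law of $\theta^\star$ given $(\mathcal H_t,X_t)$. Let $\mu_{t,a}(\theta)$ be the mean reward of arm $a$ at context $X_t$ in environment $\theta$, and let $\mu_t^\star(\theta)=\max_a\mu_{t,a}(\theta)$. The Bayesian regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\big[\mu_t^\star(\theta^\star)-R_t\big].$$

**Implicit Bayesian models and sequential sampling.** As in the source theorems, the learner's predictions are those of this Bayesian model. Suppose it generates outcome vectors $\widetilde D_t=(\widetilde Y_t^{(1)},\dots,\widetilde Y_t^{(\tau)})$ at context $X_t$, conditioning each on the history and on the vectors already generated. Successive conditional laws multiply to the joint law, so the block has distribution

$$\int p_Y(\cdot\mid X_t,\theta)^{\otimes\tau}\,\pi_t(d\theta).$$

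For the analysis, we may therefore generate the block by drawing $\theta_t\sim\pi_t$ and then $\tau$ independent vectors from $p_Y(\cdot\mid X_t,\theta_t)$. These draws use the learner's own randomness, so $(\theta_t,\widetilde D_t)$ is independent of $\theta^\star$ given $(\mathcal H_t,X_t)$.

**Hoeffding's lemma.** For a random variable $U\in[0,1]$ and any $s\in\mathbb R$ (Hoeffding, 1963),

$$\mathbb E\exp\big(s(U-\mathbb EU)-s^2/8\big)\le1. \tag{1}$$

**Mutual information.** If the joint law of $(Z,W)$ has density $r$ with respect to the product of its marginals, then $I(Z;W)=\mathbb E\log r(Z,W)$. Otherwise $I(Z;W)=\infty$.

## 3 Algorithms and Theoretical Results

Fix $\tau\ge1$. In each round, IRTS generates $\widetilde D_t$ and plays an arm of highest score, with a fixed rule for ties.

- **IRTS-A** scores an arm by its average imagined reward:
$$\widehat\mu^A_{t,a}=\frac1\tau\sum_{i=1}^\tau R(\widetilde Y^{(i)}_{t,a}).$$
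- **IRTS-C** scores it by the predicted mean of one further reward, treating the block as data. In the representation above, this is
$$\widehat\mu^C_{t,a}=\mathbb E\big[\mu_{t,a}(\theta_t)\mid\mathcal H_t,X_t,\widetilde D_t\big].$$

Fix a measurable version of the score. For each $\theta$, let $q_t(a\mid\theta)$ be the probability that the algorithm picks $a$ when given $(\mathcal H_t,X_t)$ and a block generated from $\theta$. Both variants then have the form

$$\theta_t\sim\pi_t,\qquad A_t\sim q_t(\cdot\mid\theta_t), \tag{2}$$

where the draws use fresh randomness and the kernel $q_t$ is determined by $(\mathcal H_t,X_t)$. For IRTS-A in a MAB, $q_t$ is one *fixed* kernel $q$, the same for every round and history.

### 3.1 Theoretical results on Bayesian regret

Since $\theta_t$ and $\theta^\star$ have the same law given $(\mathcal H_t,X_t)$,

$$\mathcal R(T)=\sum_{t=1}^T\underbrace{\mathbb E\big[\mu_t^\star(\theta_t)-\mu_{t,A_t}(\theta_t)\big]}_{\varepsilon_t}\;+\;\underbrace{\sum_{t=1}^T\mathbb E\big[\mu_{t,A_t}(\theta_t)-R_t\big]}_{L}. \tag{3}$$

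Here $\varepsilon_t$ is the error made inside the imagined environment, and $L$ is the total excess of imagined reward over real reward. Appendix A proves the following bounds.

**Lemma 3.1 (Approximation error).** *For both variants and every $t$, $\varepsilon_t\le\sqrt{\log K/(2\tau)}$.*

**Lemma 3.2 (Learning cost).** *Every policy of the form (2) satisfies*

$$L\le\sqrt{\frac{KT}{2}\,I(\theta^\star;\mathcal H_{T+1})}.$$

*If its kernel is fixed, it also satisfies $L\le\sqrt{KT\log K/2}$.*

Substituting these into (3) gives the three theorems, which keep their numbers from the source.

**Theorem 3.3 (IRTS-A).** *In a MAB, IRTS-A satisfies*

$$\mathcal R(T)\le T\sqrt{\frac{\log K}{2\tau}}+\sqrt{\frac{KT\log K}{2}}. \tag{4}$$

**Theorem 3.4 (IRTS-C).** *In a MAB, IRTS-C satisfies*

$$\mathcal R(T)\le T\sqrt{\frac{\log K}{2\tau}}+\sqrt{\frac{KT}{2}\,I(\theta^\star;\mathcal H_{T+1})}. \tag{5}$$

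**Theorem 3.5 (Contextual IRTS).** *With i.i.d. contexts, both variants satisfy (5).*

The two forms of the second term come from the same sum. In general that sum is selected by $\theta^\star$, which costs $I(\theta^\star;\mathcal H_{T+1})$. With a fixed kernel it is a convex combination of just $K$ sums, which costs $\log K$.

## 4 Related work

**Thompson sampling.** Russo & Van Roy (2016) proved the bound $\sqrt{KT\log K/2}$ for exact TS. Their satisficing TS (Russo & Van Roy, 2022) matches the posterior of a possibly suboptimal target, which is the role of the auxiliary arm in Anonymous (2027). Neu et al. (2022) measure information about the parameter itself. Gouverneur et al. (2023) extend that analysis to sub-Gaussian rewards and obtain the second term of (5) for exact TS. Confidence-interval proofs are also elementary, but the standard one gives order $\sqrt{KT\log T}$ (Slivkins, 2019, Section 3.3), which does not imply (4).

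The closest precursor of our calculation is the proof of Lemma 1 of Neu et al. (2022), which builds on the decoupling argument of Zhang (2022). It divides by the action probability and applies the Fenchel–Young inequality to a binary relative entropy in each round. We borrow the division by the action probability.

The information-theoretic proofs above all have two stages: bound one round's regret by its information gain, then show that the gains telescope. Adapting any of them to IRTS retains both stages. Our proof never forms a per-round information gain. The table makes the comparison for the source proof.

| Task | Anonymous (2027) | This note |
|---|---|---|
| Choose a comparator | One auxiliary arm for (4), a new one each round for (5) | None needed |
| Treat one round | Pinsker, conditional information as an average of divergences, Cauchy–Schwarz over arms, chain rule | Hoeffding's lemma and one expectation |
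| Combine rounds | Cauchy–Schwarz over time, chain rule, and data processing for (5) | Tower property |
| Conclude | Entropy bound for (4) | Jensen's inequality and a choice of $\lambda$ |

**Exponential inequalities and selection bias.** Lemma A.1 is classical. Part (i) is the usual maximal inequality. Part (ii) is the easy direction of the Donsker–Varadhan formula (Donsker & Varadhan, 1975), which Russo & Zou (2016) and Xu & Raginsky (2017) use to bound selection bias.

Importance-weighted rewards are familiar from Exp3 (Auer et al., 2002). Zimmert & Lattimore (2019) and Lattimore & György (2021) relate algorithms of that kind to the information ratio. Seldin et al. (2011; 2012) combine a change of measure with Hoeffding's inequality for martingales, and their bandit bounds depend on the smallest sampling probability. We instead centre each reward at its Bayesian prediction and keep the random quadratic penalty inside the exponent. Posterior sampling averages that penalty to at most $\lambda^2K/8$ per round, however small the sampling probabilities are.

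**Predictive sampling.** Liu et al. (2023) and Zhang et al. (2025) also choose actions from generated outcomes. Cuonzo et al. (2026) study a finite-average rule like IRTS-A for the purpose of asymptotic inference. Our proof of Lemma 3.1 is the argument of Anonymous (2027), carried out once in the imagined environment.

## 5 Discussion

**Limitations.** We inherit the assumptions of bounded rewards and a correctly specified Bayesian predictor. We do not improve the bounds, which remain linear in $T$ for fixed $\tau$. The information-ratio method also covers structured action sets, such as linear bandits, which we do not treat.

**Summary and future work.** One exponential inequality gives the learning term in all three IRTS theorems. Exact TS has the form (2) with $\varepsilon_t=0$, so Lemma 3.2 also reproves the two exact-TS bounds of Russo & Van Roy and Gouverneur et al. quoted above. It would be interesting to know whether other reward estimators give equally direct proofs for structured problems.

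## A PROOFS FOR BAYESIAN REGRET

### A.1 Two consequences of Jensen's inequality

**Lemma A.1 (Cost of selection).** *Let $W$ be a random element and $f$ a measurable real function with $\mathbb Ee^{f(z,W)}\le1$ for every fixed $z$.*

*(i) If $z$ ranges over $[K]$, every integrable $V\le\max_zf(z,W)$ satisfies $\mathbb EV\le\log K$.*

*(ii) If $Z$ is a random index and $f(Z,W)$ is integrable, then $\mathbb Ef(Z,W)\le I(Z;W)$.*

*Proof.* For (i), $e^{\mathbb EV}\le\mathbb Ee^V\le\sum_z\mathbb Ee^{f(z,W)}\le K$. For (ii), we may assume $I(Z;W)<\infty$. With $r$ the density in its definition,

$$e^{\mathbb Ef(Z,W)-I(Z;W)}\le\mathbb E\,\frac{e^{f(Z,W)}}{r(Z,W)}\le\int\mathbb Ee^{f(z,W)}\,P_Z(dz)\le1.\qquad\square$$

We also use the following fact, for $c>0$ and $J\ge0$:

$$\lambda x-\lambda^2c/8\le J\ \text{ for all }\lambda>0\quad\Longrightarrow\quad x\le\sqrt{cJ/2}. \tag{6}$$

It is trivial for $x\le0$, and otherwise follows from $\lambda=4x/c$.

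### A.2 Proof of Lemma 3.1

Put $\xi_a=\widehat\mu^A_{t,a}-\mu_{t,a}(\theta_t)$. Given $(\theta_t,X_t)$, this is a centred average of $\tau$ independent $[0,1]$-valued variables, so (1) gives $\mathbb Ee^{\lambda\xi_a-\lambda^2/(8\tau)}\le1$. Lemma A.1(i) and (6) yield $\mathbb E\max_a\xi_a\le\sqrt{\log K/(2\tau)}$.

Let $\widehat a$ be the arm IRTS-A would pick from $\widetilde D_t$, and let $a^\circ$ be the first maximiser of $\mu_{t,a}(\theta_t)$. Since $\widehat\mu^A_{t,\widehat a}\ge\widehat\mu^A_{t,a^\circ}$,

$$\mu^\star_t(\theta_t)-\mu_{t,\widehat a}(\theta_t)\le\max_a\xi_a-\xi_{a^\circ}.$$

The last term has mean zero, because $a^\circ$ is determined by $(\theta_t,X_t)$. This proves the claim for IRTS-A.

Under IRTS-C, both $A_t$ and $\widehat a$ are determined by $(\mathcal H_t,X_t,\widetilde D_t)$. Hence

$$\mathbb E\mu_{t,A_t}(\theta_t)=\mathbb E\widehat\mu^C_{t,A_t}\ge\mathbb E\widehat\mu^C_{t,\widehat a}=\mathbb E\mu_{t,\widehat a}(\theta_t),$$

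and the same bound holds. $\square$

### A.3 Proof of Lemma 3.2

Let

$$p_t(a)=\mathbb E_t\,q_t(a\mid\theta^\star),\qquad m_t(a)=\mathbb E_t\,\mu_{t,a}(\theta^\star).$$

By (2), given $(\mathcal H_t,X_t)$, the action $A_t$ has law $p_t$ and is independent of $\theta^\star$. In particular, $p_t(A_t)>0$ almost surely. Fix $\lambda>0$ and define

$$g_t=\frac{\lambda\,(R_t-m_t(A_t))}{p_t(A_t)}-\frac{\lambda^2}{8\,p_t(A_t)^2},\qquad F(\theta)=\sum_{t=1}^Tq_t(A_t\mid\theta)\,g_t.$$

Thus $F(\theta)$ is a function of $\theta$ and $\mathcal H_{T+1}$.

**Step 1: the exponential inequality.** Given $(\mathcal H_t,X_t,A_t)$, the reward $R_t$ has mean $m_t(A_t)$. By (1) with $s=\lambda/p_t(A_t)$, the conditional mean of $e^{g_t}$ is at most one. The same holds for $e^{w_tg_t}\le1-w_t+w_te^{g_t}$ whenever the weight $w_t\in[0,1]$ is determined by $(\mathcal H_t,X_t,A_t)$. For all such weights, the tower property gives

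$$\mathbb E\exp\Big(\sum_{t=1}^Tw_tg_t\Big)\le1. \tag{7}$$

**Step 2: the mean at the true environment.** Given $(\mathcal H_t,X_t,\theta^\star)$, arm $a$ is played with probability $p_t(a)$ and then has mean reward $\mu_{t,a}(\theta^\star)$. Summing over the arms with $p_t(a)>0$,

$$
\begin{aligned}
\mathbb E_t\big[q_t(A_t\mid\theta^\star)\,g_t\big]
&=\lambda\sum_a\mathbb E_t\Big[q_t(a\mid\theta^\star)\big(\mu_{t,a}(\theta^\star)-m_t(a)\big)\Big]-\frac{\lambda^2}{8}\sum_a\frac{\mathbb E_t\,q_t(a\mid\theta^\star)}{p_t(a)}\\
&\ge\lambda\,\mathbb E_t\big[\mu_{t,A_t}(\theta_t)-m_t(A_t)\big]-\frac{\lambda^2K}{8}.
\end{aligned}
$$

In the first sum we replaced $\theta^\star$ by $\theta_t$, which has the same conditional law, and used (2). In the second sum every term equals one. The same calculation with absolute values gives $\mathbb E|q_t(A_t\mid\theta^\star)g_t|\le\lambda+\lambda^2K/8$, so $F(\theta^\star)$ is integrable. Since $\mathbb Em_t(A_t)=\mathbb ER_t$, summing over $t$ gives

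$$\lambda L-\lambda^2KT/8\le\mathbb EF(\theta^\star). \tag{8}$$

**Step 3: the cost of selection.** Taking $w_t=q_t(A_t\mid\theta)$ in (7) shows that $\mathbb Ee^{F(\theta)}\le1$ for every fixed $\theta$. Lemma A.1(ii) then gives

$$\mathbb EF(\theta^\star)\le I(\theta^\star;\mathcal H_{T+1}).$$

If the kernel is fixed, put $G_a=\sum_t\mathbf 1\{A_t=a\}\,g_t$. Then $\mathbb Ee^{G_a}\le1$ by (7), and $F(\theta^\star)=\sum_aq(a\mid\theta^\star)G_a\le\max_aG_a$. Lemma A.1(i) gives

$$\mathbb EF(\theta^\star)\le\log K.$$

Insert either bound into (8) and apply (6) with $c=KT$. $\square$

### A.4 Proof of Theorems 3.3–3.5

Lemma 3.1 bounds the first sum in (3) by $T\sqrt{\log K/(2\tau)}$. Both variants have the form (2), with or without contexts, so the first bound of Lemma 3.2 gives Theorems 3.4 and 3.5. IRTS-A in a MAB has a fixed kernel, so the second bound gives Theorem 3.3. $\square$
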